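\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{inftheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\title{Global Convergence of EM for Mixtures of Two Gaussians\\ with Dependent Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis, Tzamos and Zampetakis proved that population EM converges globally, at an explicit geometric rate, for a balanced mixture of two Gaussians with known covariance. Their theorem assumes that the hidden labels are independent. We remove this assumption. When the labels form a symmetric Markov chain, so that EM is the Baum--Welch update for the mean, we prove global convergence for all transition probabilities, all sequence lengths, all dimensions and every signal-to-noise ratio (SNR). The contraction factor has a closed form and shows that memory speeds EM up. For an arbitrary sign-symmetric law of the labels, we prove global convergence whenever the SNR is at least $5/3$, and we show that it can fail at every SNR below $1$. In one dimension with SNR at least $1$, seven steps from infinity give $1\%$ error under every such law.
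\end{abstract}

\section{Introduction}

The Expectation-Maximization (EM) algorithm \cite{DLR} fits a latent variable model by alternating two steps. It computes the posterior of the latent variables under the current parameters, and then maximizes the complete log-likelihood averaged over that posterior. In one of its main uses, the Baum--Welch algorithm for hidden Markov models \cite{Baum}, the latent variables of different observations are dependent. The global convergence theory of EM for Gaussian mixtures has so far assumed that they are independent.

We study the two-Gaussian model without that assumption. A label vector $Z\in\{\pm1\}^n$ is drawn from a known law $P$ that is \emph{symmetric}, meaning $P(z)=P(-z)$. We observe
\[
X_i=Z_i\mu+\Sigma^{1/2}G_i,\qquad i=1,\dots,n,
\]
where the $G_i\sim\mathcal N(0,I_d)$ are independent of each other and of $Z$. The covariance $\Sigma$ is known and $\mu\ne0$ is unknown. Each $X_i$ has law $\frac12\mathcal N(\mu,\Sigma)+\frac12\mathcal N(-\mu,\Sigma)$. Write $\langle u,v\rangle_\Sigma=u^\top\Sigma^{-1}v$ and $\SNR=\|\mu\|_\Sigma$. Population EM, which sees infinitely many copies of $X=(X_1,\dots,X_n)$, is the iteration
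\begin{equation}\label{eq:EM}
\lambda^{(t+1)}=M(\lambda^{(t)},\mu),\qquad M(\lambda,\mu)=\frac1n\sum_{i=1}^n\E_\mu\big[\,\E_\lambda[Z_i\mid X]\;X_i\,\big].
\end{equation}
We describe an iterate by its length $a=\|\lambda\|_\Sigma$ and by the signal along it, $b=\langle\lambda,\mu\rangle_\Sigma/a$. For independent labels and $b>0$, the main theorem of Daskalakis, Tzamos and Zampetakis \cite[Theorem 2]{DTZ} says that one step multiplies the distance to $\mu$ by at most
\begin{equation}\label{eq:k0}
\kappa_0=\exp\big(-\min(a,b)^2/2\big).
\end{equation}

\paragraph{Analysis of EM for Markov Labels.}
Call $P$ \emph{Markov} if $Z_1$ is uniform and $Z_{i+1}=\xi_iZ_i$ for independent signs $\xi_i$ with arbitrary means $\rho_i\in[-1,1]$. Put $\rho=\min_i|\rho_i|$ (or $\rho=0$ if $n=1$), and define the \emph{memory length}
\[
\tau=(1-\rho^2+\rho^2/n)^{-1}\in[1,n].
\]
Independent labels are the case $\rho_i\equiv0$, where $\tau=1$.

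\begin{inftheorem}[Markov Labels]
At every SNR, EM converges geometrically to $\mu$ or $-\mu$ from every start that is not orthogonal to $\mu$. For $b>0$, one step multiplies the distance to $\mu$ by at most
\[
1-\tfrac1{96}\min\{1,\ \tau ab,\ b^2+b/a\}.
\]
The number of steps needed is $O(1/\min\{1,\tau\,\SNR^2\})$ times a logarithm.
\end{inftheorem}

The formal statements are Theorems~\ref{thm:markov} and~\ref{thm:multi}. The guaranteed progress is never less than $(1-\kappa_0)/96$, and at low SNR memory multiplies it by $\tau$. This dependence on $\tau$ is optimal for homogeneous chains (Remark~\ref{rem:sharp}).

The proof in \cite{DTZ} differentiates a one-dimensional Gaussian integral with respect to $\mu$. Here the posterior of each label depends on all the observations, through a filter run with the wrong parameter, and we have no formula for its law. We find instead two inequalities that bound the miscalibration of this filter from opposite sides and that survive every step of the filter. One is pointwise. The other holds against monotone test functions and comes from a maximum principle. Together they let us combine the forward and backward passes.

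\paragraph{Analysis of EM for Arbitrary Labels.}
Above a small absolute SNR, no structure is needed. The next result covers, for example, higher-order chains and zero-field Ising models on any graph at any temperature.

\begin{inftheorem}[Arbitrary Labels]
If $\SNR\ge5/3$, then for every symmetric $P$, EM converges geometrically to $\mu$ or $-\mu$ from every start that is not orthogonal to $\mu$. Whenever $b\ge3$, the factor \eqref{eq:k0} is valid unchanged. For every $\SNR<1$, some symmetric $P$ traps EM on an open set of starts.
\end{inftheorem}

The formal statements are Theorems~\ref{thm:general}, \ref{thm:multi} and~\ref{thm:fail}. Section~\ref{sec:speed} shows that the ten-step illustration of \cite{DTZ} holds for every $P$.

All our results concern the population iteration with $P$ known. For Markov labels the population determines $P$ directly, through $\rho_i=\E\langle X_i,X_{i+1}\rangle_\Sigma/(\E\|X_i\|_\Sigma^2-d)$. We do not analyze the version of EM that re-estimates $P$. We have not optimized the constant $1/96$, and we locate the critical SNR for arbitrary labels only within $[1,5/3]$.

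\paragraph{Related Work on EM and Dependent Labels.}
For independent labels, local convergence is due to Balakrishnan, Wainwright and Yu \cite{BWY}. Global convergence is due to \cite{DTZ} and, independently, to Xu, Hsu and Maleki \cite{XHM16}. Later work treats unequal or unknown weights \cite{XHM18,WB,Free}. Wu and Zhou \cite{WZ} obtain nearly minimax sample guarantees from a random start. With three or more components, spurious local maxima can occur \cite{Jin}. All these papers assume independent labels.

The closest work on dependent labels is by Yang, Balakrishnan and Wainwright \cite{YBW}, who analyze Baum--Welch for the homogeneous version of our Markov model. They handle finite samples and also estimate the transition probability. Their guarantee is local, however, and it needs a large SNR, with a threshold that diverges as $\rho\to1$. For the same model, Zhang and Weinberger \cite{ZW} find the minimax rate up to logarithms using a spectral estimator, and Kaddouri and Ndaoud \cite{KN} study clustering. Lee, Mukherjee and Mukherjee \cite{LMM} study estimation under general and Ising label laws. We know of no earlier theorem that gives convergence of \eqref{eq:EM} from arbitrary starts with dependent labels.

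We borrow three ideas. The splitting of the update along and across $\lambda$ is from \cite{DTZ,XHM16}. Tracking messages multiplied by the true label is standard in density evolution and spin glass theory \cite{RU,Nish}. The fact that discarding the signs of the observations removes their dependence is used in \cite{ZW,LMM}.

\section{Preliminary Observations}

After multiplying by $\Sigma^{-1/2}$ we may assume $\Sigma=I$. Let $F(h)=\log\sum_zP(z)e^{\langle h,z\rangle}$ for $h\in\R^n$. Then $\E_\lambda[Z_i\mid X]=\partial_iF(h)$, where $h_j=\langle\lambda,X_j\rangle$. We can write $h=a(bZ+N)$ with $N\sim\mathcal N(0,I_n)$ independent of $Z$. Define
\[
m_i=\E[Z_i\,\partial_iF(h)],\qquad q_i=\E[(\partial_iF(h))^2],
\]
and let $m=m(a,b)$ and $q=q(a,b)$ be their averages over $i$. Since $\partial_i^2F=1-(\partial_iF)^2$, Gaussian integration by parts gives
\begin{equation}\label{eq:mq}
M(\lambda,\mu)=(1-q)\lambda+m\mu .
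\end{equation}

We have $m(a,0)=0$ and $\partial_bm=\frac an\E[Z^\top\nabla^2F(h)Z]$. The quadratic form is the variance of $\langle Z,z\rangle$ when $z$ is drawn from a law that charges both $Z$ and $-Z$. Its expectation is therefore positive and continuous in $(a,b)$, including at $a=0$. Hence, for $a,b>0$,
\begin{equation}\label{eq:mpos}
0<m\le1,\qquad m\text{ increases in }b,\qquad m/(ab)\text{ is bounded away from $0$ on bounded sets.}
\end{equation}

In one dimension, with $\lambda=a>0$ and $\mu=b>0$, put $\Phi(x)=\frac1n\E F(xX)$. This function is convex, $\Phi(0)=0$, and $\Phi'(a)=M(a,b)$. So $M(a,b)$ is nondecreasing in $a$. At $a=b$ the posterior is exact, so $m=q$ and $M(b,b)=b$. For $a\ne b$, set $r=b/a$. Then \eqref{eq:mq} becomes
\begin{equation}\label{eq:omega}
M(a,b)-b=(1-\omega)(a-b),\qquad \omega=\frac{rm-q}{r-1}.
\end{equation}
Monotonicity of $M$ gives $\omega\le1$, so EM never overshoots. We set $\omega=1$ when $a=b$. It remains to bound $\omega$ from below.

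\section{Single-dimensional Convergence}

Throughout this section $a,b>0$, and in the proofs $a\ne b$.

\subsection{Markov Labels}

\begin{theorem}\label{thm:markov}
If $P$ is Markov, then $|M(a,b)-b|=(1-\omega)|a-b|$ with
\[
\omega\ge\tfrac1{96}\min\{1,\ \tau a\max(a,b)\}.
\]
\end{theorem}

\begin{proof}
Multiplying the pairs $(X_i,Z_i)$ by fixed signs leaves \eqref{eq:EM} unchanged, so we may assume that all $\rho_i\ge0$. Write $T=\tanh$, $S=1-T^2$ and $f_i(u)=\operatorname{artanh}(\rho_iT(u))$. The forward--backward recursion gives $\partial_iF(h)=T(L_i+R_i)$, where
\[
L_1=h_1,\quad L_{i+1}=h_{i+1}+f_i(L_i),\qquad R_n=0,\quad R_i=f_i(h_{i+1}+R_{i+1}).
\]
Put $U_i=Z_iL_i$ and $V_i=Z_iR_i$. The variables $Z_jh_j$ are i.i.d.\ $\mathcal N(ra^2,a^2)$ and independent of the $\xi_j$. The variables $U_i$ and $V_i$ are functions of disjoint sets of the $Z_jh_j$ and $\xi_j$, so they are independent. Also
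\[
m_i=\E\,T(U_i+V_i),\qquad q_i=\E\,T^2(U_i+V_i).
\]
Lemma~\ref{lem:two} below gives $\omega\ge\frac1{8n}\sum_i\E\,T^2(|U_i|+|V_i|)$. If $r<1$, the theorem follows from Lemma~\ref{lem:size}(i). Suppose $r>1$. If $m\ge q$, then $\omega\ge m$ by \eqref{eq:omega}. Otherwise $\omega\ge q/8\ge m/8$. In both cases Lemma~\ref{lem:size}(ii) finishes the proof.
\end{proof}

A \emph{message} is a random variable obtained from $0$ by finitely many steps of two kinds, each using fresh randomness:
\begin{itemize}
\item a \emph{transition} $Y\mapsto\xi_if_i(Y)$;
\item an \emph{observation} $Y\mapsto Y_s=Y+rs+W_s$, where $s\ge0$ and $W$ is standard Brownian motion.
\end{itemize}
Both $U_i$ and $V_i$ are messages, with $s=a^2$ in each observation. For a message $Y$ let $c_Y=\E[\sgn Y\mid |Y|]$, with $\sgn0=0$. Thus $\E\phi(Y)=\E[c_Y\phi(|Y|)]$ for bounded odd $\phi$.

Let $H_sg(u)=\E g(u+W_s)$. If $g$ is odd and nonnegative on $(0,\infty)$, so is $H_sg$, because the Gaussian density decreases away from $0$.

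\begin{lemma}\label{lem:point}
Let $Y$ be a message. If $r>1$, then $c_Y\le T(r|Y|)\le rT(|Y|)$. If $r<1$, both inequalities are reversed.
\end{lemma}

\begin{proof}
The second inequality follows from concavity of $T$ on $[0,\infty)$. For the first, let $D_Y(\phi)=\E[(T(rY)-1)\phi(Y)]$. We show by induction that $(r-1)D_Y(\phi)\ge0$ for every bounded odd $\phi$ that is nonnegative on $(0,\infty)$. This holds for $Y=0$.

For an observation, the identity $1-T(ru)=e^{-ru}\sech(ru)$ and a Gaussian change of measure give
\[
D_{Y_s}(\phi)=D_Y(\tilde\phi),\qquad \tilde\phi(u)=e^{-r^2s/2}\cosh(ru)\,H_s[\phi\,\sech(r\,\cdot)](u).
\]
The function $\tilde\phi$ is in the same class. For a transition $Y'=\xi_if_i(Y)$, we use $\rho_iT(rY)=T(f_i(rY))$ to get
\[
D_{Y'}(\phi)=\rho_iD_Y(\phi\circ f_i)+\E\big[\big(T(rf_i(Y))-T(f_i(rY))\big)\phi(f_i(Y))\big].
\]
The odd function $f_i$ is concave on $[0,\infty)$, since $f_i'=\rho_iS/(1-\rho_i^2T^2)$. So $(r-1)(rf_i(u)-f_i(ru))\ge0$ for $u\ge0$, and the last term has the required sign.
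\end{proof}

The bound from the other side is an averaged one. A \emph{test function} is an odd smooth function on $\R$ that is bounded together with all its derivatives. It is \emph{star-shaped} if $\phi/T$ is nonnegative and nondecreasing on $(0,\infty)$. A star-shaped function is nondecreasing and satisfies $S|\phi|\le|T|\phi'$. Define
\[
J_Y(\phi)=\frac{\E[(r-T(Y))\phi(Y)]}{r-1}=\frac{\E[(rc_Y-T(|Y|))\phi(|Y|)]}{r-1},\qquad \Gamma_Y(\phi)=\E[T(Y)\phi(Y)].
\]

\begin{lemma}\label{lem:avg}
Let $Y$ be a message and $\phi$ a test function.
\begin{enumerate}
\item[(i)] If $\phi$ is nondecreasing, then $J_Y(\phi)\ge0$.
\item[(ii)] If $\phi$ is star-shaped, then $J_Y(\phi)\ge\frac{r+1}{2r+1}\Gamma_Y(\phi)\ge\frac12\Gamma_Y(\phi)$. For $r>1$ it follows that $\E\phi(Y)\ge\frac{r+2}{2r+1}\Gamma_Y(\phi)\ge\frac12\Gamma_Y(\phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction again. All quantities vanish at $Y=0$. A transition replaces $\phi$ by $\rho_i\,\phi\circ f_i$ in both $J$ and $\Gamma$. Since $T\circ f_i=\rho_iT$, this preserves both classes of test functions.

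For an observation, define $\phi_s=e^{-s/2}\cosh\cdot H_s(\phi\sech)$. Equivalently,
\[
\phi_s(u)=e^{-s/2}\,\E\frac{\phi(u+W_s)}{\cosh W_s+T(u)\sinh W_s}.
\]
This is a test function, with bounds locally uniform in $s$, and it is nonnegative on $(0,\infty)$. It solves
\begin{equation}\label{eq:flow}
\partial_s\phi_s=\tfrac12\phi_s''-T\phi_s'-S\phi_s .
\end{equation}

We first show that this flow preserves both classes. Put $\chi=\phi_s'$ and $\psi=T\phi_s'-S\phi_s$. Differentiating \eqref{eq:flow} gives
\begin{align*}
\partial_s\chi&=\tfrac12\chi''-T\chi'-2S\chi+2TS\phi_s&&\text{on }\R,\\
\partial_s\psi&=\tfrac12\psi''-\psi'/T-2S\psi+6T^2S\phi_s&&\text{on }(0,\infty),\text{ with }\psi(0)=0 .
\end{align*}
The last term of each equation is nonnegative. Suppose that one of these bounded solutions is nonnegative at $s=0$, and add $\epsilon(1+u^2+2s)$ to it. On a bounded time interval, a negative minimum of the sum would be attained at an interior $u$ and a positive $s$. The time derivative there would be at most $0$, while the equation makes it positive. Letting $\epsilon\to0$ shows that the solution stays nonnegative. For $\chi$ this says that $\phi_s$ stays nondecreasing. For $\psi$ it says that $\phi_s$ stays star-shaped.

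Now take an observation of length $\ell$. Write $g=\phi_{\ell-s}$ and evaluate all functions at $Y_s$. It\^o's formula and \eqref{eq:flow} give
\[
\frac{d}{ds}\E g=\E[(r+T)g'+Sg],\qquad \frac{d}{ds}\E[Tg]=\E[(1+rT)g'+rSg].
\]
Multiply the first identity by $r$, subtract the second, and divide by $r-1$:
\[
\frac d{ds}J_{Y_s}(\phi_{\ell-s})=(r+1)\,\E g'\ge0 .
\]
So $J_{Y_\ell}(\phi)\ge J_Y(\phi_\ell)\ge0$, which proves (i). If $g$ is star-shaped, then $\frac d{ds}\E[Tg]\le(2r+1)\E g'$. Hence $J-\frac{r+1}{2r+1}\Gamma$ is also nondecreasing in $s$, which proves (ii).
\end{proof}

By mollification, part (i) extends to every bounded odd nondecreasing $\phi$. We can now combine the two passes.

\begin{lemma}\label{lem:two}
If $U$ and $V$ are independent messages, then
\[
\frac{r\,\E T(U+V)-\E T^2(U+V)}{r-1}\ge\frac18\,\E T^2(|U|+|V|).
\]
\end{lemma}

\begin{proof}
Put $x=T(|U|)$, $y=T(|V|)$ and
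\begin{equation}\label{eq:AB}
A=\frac{x(1-y^2)}{1-x^2y^2},\qquad B=\frac{y(1-x^2)}{1-x^2y^2}.
\end{equation}
Then $T(U+V)=A\sgn U+B\sgn V$, $A+B=T(|U|+|V|)$, and $A=x(1-yB)$. The left side of the lemma equals $I_U+I_V$, where
\[
I_U=\frac{\E Q}{r-1},\qquad Q=A(rc_U-A-Bc_Uc_V),
\]
and $I_V$ is defined symmetrically. To bound $I_U$ we condition on $|V|$, and we identify a function of $|U|$ with its odd extension. As $x$ grows, $A/x$ is nondecreasing and $B$ is nonincreasing. So $A(1-\alpha B)$ is star-shaped for every $\alpha\in[0,1]$.

\emph{Case $r<1$.} Expanding shows that
\[
Q=(rc_U-x)\,A(1-yB)+AB\,c_U(ry-c_V).
\]
The last term is at most $0$ by Lemma~\ref{lem:point}. Lemma~\ref{lem:avg}(ii) then gives $I_U\ge\frac12\E[xA(1-yB)]=\frac12\E A^2$. So $I_U+I_V\ge\frac14\E(A+B)^2$.

\emph{Case $r>1$.} Here we have no sign for $c_U$ or $c_V$, and we use a different expansion:
\[
Q=(rc_U-x)\,k+xAB(y-c_V/r),\qquad k=A(1-Bc_V/r).
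\]
The last term of $Q$ is nonnegative by Lemma~\ref{lem:point}. Put $w_V=1+\min(c_V,0)/r\in[0,1]$, and define $w_U$ likewise. If $c_V\ge0$, then $k$ is star-shaped and $xk\ge xA(1-yB)=A^2$. If $c_V<0$, then
\[
k=w_VA+(1-w_V)\,A(1+B).
\]
The first summand is star-shaped, and $xA\ge A^2$. The second summand is nondecreasing. Indeed, derivatives in $|U|$ satisfy $A'=1-A^2-B^2\ge2AB$ and $B'=-2AB$, so $(A(1+B))'\ge2AB(1+B-A)\ge0$. Lemma~\ref{lem:avg} therefore gives $I_U\ge\frac12\E[w_VA^2]$, and hence
\begin{equation}\label{eq:ww}
I_U+I_V\ge\tfrac14\,\E[w_Uw_V(A+B)^2].
\end{equation}

To remove the weights we use the pointwise inequality
\[
w_U-\frac34\ge\frac{r}{4(r^2-1)}(rc_U-x).
\]
For $c_U\ge0$ it holds because $x\ge c_U/r$ gives $rc_U-x\le r-1/r$. For $c_U<0$ we may drop $x$, and by linearity it suffices to check $c_U=-1$. That case reads $2(2-r)(r-1)(r+1)\le r$, which follows from $(2-r)(r-1)\le\frac14$. By Lemma~\ref{lem:avg}(i) we get $\E[w_Ug(|U|)]\ge\frac34\E g(|U|)$ for every bounded nondecreasing $g\ge0$. Applying this in $U$ and then in $V$ shows that the right side of \eqref{eq:ww} is at least $\frac9{64}\E(A+B)^2$.
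\end{proof}

\begin{lemma}\label{lem:size}
(i) If $r<1$, then $\frac1n\sum_i\E T^2(U_i)\ge\frac1{10}\min\{1,\tau a^2\}$. (ii) If $r>1$, then $m\ge\frac1{12}\min\{1,\tau ab\}$.
\end{lemma}

\begin{proof}
If $r<1$, let $v=\E T^2(Y_s)$ during an observation. Lemma~\ref{lem:point} gives $\E[TS]\ge0$, so
\[
v'=\E[1-4T^2+3T^4+2rTS]\ge1-4v.
\]
If $r>1$, let $v=\E T(Y_s)$. Lemma~\ref{lem:avg}(ii) gives $\E T^2\le2v$ and $\E T^3\ge0$, so
\[
v'=r-r\,\E T^2-v+\E T^3\ge r(1-3v).
\]
In both cases $v\ge0$, and a transition multiplies $v$ by $\rho_i^2\ge\rho^2$. Let $(k,p)=(4,a^2)$ in the first case and $(k,p)=(3,ab)$ in the second. The value $v_i$ at $U_i$ satisfies
\[
v_i\ge\frac{1-e^{-kp}}k+\zeta v_{i-1},\qquad v_0=0,\qquad \zeta=\rho^2e^{-kp}.
\]
Using $1+\zeta+\dots+\zeta^{i-1}\ge(1-\zeta+\zeta/i)^{-1}$ and $e^{kp}-1\ge kp$, we obtain
\begin{equation}\label{eq:vi}
v_i\ge\frac{p}{kp+1-\rho^2+\rho^2/i}\ge\frac in\cdot\frac{\min\{1,\tau p\}}{k+1}.
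\end{equation}
Averaging over $i$ proves (i).

For (ii), use the notation \eqref{eq:AB} for $(U_i,V_i)$, so that $m_i=\E[c_UA+c_VB]$. Lemma~\ref{lem:avg}(ii) gives $m_i\ge\frac12\E[xA+yB]\ge\frac12\E y^2$. It also gives $\E[c_VB]\ge0$ and, because $A-(1-y^2)x$ is star-shaped, $\E[c_UA]\ge(1-\E y^2)v_i$. Hence $m_i\ge(1-2m_i)v_i$, that is, $m_i\ge v_i/(1+2v_i)$. So $m_i$ satisfies \eqref{eq:vi} with $k=5$, and averaging proves (ii).
\end{proof}

\subsection{Arbitrary Labels}

\begin{theorem}\label{thm:general}
Let $P$ be any symmetric law.
\begin{enumerate}
\item[(i)] If $b\ge1.66$, then $\omega\ge\min\{0.12,\ a(\log\cosh b-1)/b\}>0$.
\item[(ii)] If $b\ge3$, or if $a\ge b\ge1$, then $|M(a,b)-b|\le e^{-\min(a,b)^2/2}\,|a-b|$.
\end{enumerate}
\end{theorem}

\begin{proof}
We trap the convex function $\Phi$ between its tangent at $b$ and a translate of its counterpart for independent labels. Let $G\sim\mathcal N(0,1)$, $Y=b+G$ and $\Phi_0(x)=\E\log\cosh(xY)$. Put
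\[
R(x)=\Phi(x)-\Phi(b)-b(x-b),
\]
and define $R_0$ in the same way from $\Phi_0$. Both are convex and vanish at $b$ together with their derivatives. Lemma~\ref{lem:compare} below gives $R\le R_0$ on $[0,\infty)$. Suppose $x\ge0$ and $a$ lies strictly between $x$ and $b$. Then $R(x)\ge R'(a)(x-a)$ by convexity and $R(a)\ge0$. Since $R'(a)=(1-\omega)(a-b)$,
\begin{equation}\label{eq:trap}
1-\omega\le\frac{R_0(x)}{|a-x|\,|b-a|}.
\end{equation}
Note that $R_0''(x)=\E[Y^2\sech^2(xY)]$ decreases for $x>0$. We distinguish four cases.

\emph{Case $a>b\ge1$.} Taking $x=2a-b$ gives
\[
1-\omega\le2R_0''(b)=2e^{-b^2/2}\,\E[G^2\sech(bG)]\le e^{-b^2/2}\,\E\frac{2G^2}{1+G^2/2}.
\]
The last expectation equals $4-4e\sqrt\pi\operatorname{erfc}(1)=0.968\ldots<1$. This proves both parts for $a>b$.

\emph{Case $a\le1$ and $b\ge1.66$.} We use, in order, convexity, Lemma~\ref{lem:compare}, Jensen's inequality, and the fact that $u^{-2}\log\cosh u$ decreases:
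\[
M(a,b)\ge\frac{\Phi(a)}a\ge\frac{\Phi_0(a)}a\ge\frac{\log\cosh(ab)}a\ge a\log\cosh b.
\]
So $\omega\ge a(\log\cosh b-1)/(b-a)$. This gives (i), since $\cosh1.66>e$. If $b\ge3$, then $\log\cosh b-1\ge b-1.7\ge(b-1)/2\ge a(b-a)/2$. Hence $\omega\ge a^2/2$, which gives (ii).

\emph{Case $1\le a<b$, part (i).} Since $\max_uu^2\sech^2u=0.439\ldots$, we have $R_0''(x)\le0.44/x^2$. Integrating twice gives $R_0(x)\le0.44\,(\log(b/x)-1+x/b)$ for $0<x<b$. Put $u=a/b$ and $x=ua$. From $-2\log u\le1/u-u$ we get $R_0(x)\le0.44\,(1-u)^2(1+u)/u$. Then \eqref{eq:trap} gives $1-\omega\le0.88/a^2\le0.88$.

\emph{Case $1\le a<b$ and $b\ge3$, part (ii).} Put $\Delta=b-a$, and note that
\[
\E e^{-xY}=e^{-a^2/2}\,e^{(a-x)^2/2-x\Delta}.
\]
Suppose $\Delta\ge1$, and take $x=a-1$. We have
\[
R_0(x)=\E\log(1+e^{-2xY})-\E\log(1+e^{-2bY})\le\E e^{-xY},
\]
because $\log(1+u^2)\le u$ for $u\ge0$. Also $\Delta e^{(a-1)\Delta}\ge a\Delta\ge b-1>\sqrt e$. So \eqref{eq:trap} gives $1-\omega\le e^{-a^2/2}$.

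Suppose $\Delta<1$, and take $x=a-\Delta/2\ge3(1-\Delta/2)\ge3/2$. Since $u^2\sech^2u\le4u^2e^{-2|u|}\le16e^{-2}e^{-u}$, inequality \eqref{eq:trap} gives
\[
1-\omega\le\tfrac94R_0''(x)\le\frac{36}{e^2x^2}\,\E e^{-xY}\le\frac4{e^2}\,(1-\Delta/2)^{-2}\,e^{1/8-3\Delta/2}\,e^{-a^2/2}.
\]
This is less than $e^{-a^2/2}$, because $(1-\Delta/2)^{-2}\le4^\Delta\le e^{3\Delta/2}$.
\end{proof}

\begin{lemma}\label{lem:compare}
On $[0,\infty)$, the function $\Phi-\Phi_0$ is largest at $b$. On $[0,b]$ it is nonnegative.
\end{lemma}

\begin{proof}
The moduli $|X_i|$ are i.i.d.\ copies of $|Y|$, independent of $Z$. Condition on them, and let $\sigma_i=\sgn X_i$. Inner products and densities below refer to the uniform law on $\{\pm1\}^n$, under which $Z$ has density $p=2^nP$.

For $\alpha\in[0,1]^n$, let $K_\alpha$ be the Markov operator that multiplies coordinate $i$ by an independent sign of mean $\alpha_i$. These operators are self-adjoint, and composing them multiplies their parameters coordinatewise. Put $\alpha_i=\tanh(x|X_i|)$ and $\beta_i=\tanh(b|X_i|)$. The vector $\sigma$ has density $g=K_\beta p$, and
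\[
e^{F(xX)}=(K_\alpha p)(\sigma)\prod_i\cosh(xX_i).
\]
Thus $n(\Phi-\Phi_0)(x)=\E\langle g,\log K_\alpha p\rangle$. By Gibbs' inequality this is largest when $\alpha=\beta$. If $x\le b$, then $K_\alpha p=K^2g$ for $K=K_{\sqrt{\alpha/\beta}}$. Jensen's inequality gives
\[
\langle g,\log K^2g\rangle\ge\langle g,K\log Kg\rangle=\langle Kg,\log Kg\rangle\ge0.\qedhere
\]
\end{proof}

\section{Multi-dimensional Convergence}

Let $a_t$ and $b_t$ be the values of $a$ and $b$ at $\lambda^{(t)}$, and let $D_t=\|\lambda^{(t)}-\mu\|_\Sigma$.

\begin{theorem}\label{thm:multi}
Suppose that $\langle\lambda^{(0)},\mu\rangle_\Sigma>0$.
\begin{enumerate}
\item[(i)] Let $P$ be Markov. Then $b_t>0$ for all $t$, and
\[
D_{t+1}\le\Big(1-\tfrac1{96}\min\{1,\ \tau a_tb_t,\ b_t^2+b_t/a_t\}\Big)D_t .
\]
Moreover, there is an absolute constant $C$ such that, for $0<\epsilon\le\frac12$, we have $D_t\le\epsilon\,\SNR$ whenever
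\[
t\ge\frac C{\min\{1,\tau\,\SNR^2\}}\log\frac{a_0+\SNR}{\epsilon\min(a_0,b_0)} .
\]
\item[(ii)] Let $P$ be any symmetric law and let $\SNR\ge5/3$. Then $\lambda^{(t)}\to\mu$ geometrically, with constants that may depend on $P$, $\mu$ and $\lambda^{(0)}$. Whenever $b_t\ge3$,
\[
D_{t+1}\le e^{-\min(a_t,b_t)^2/2}D_t .
\]
\end{enumerate}
If $\langle\lambda^{(0)},\mu\rangle_\Sigma<0$, the same holds with $-\mu$ in place of $\mu$. If $\langle\lambda^{(0)},\mu\rangle_\Sigma=0$, then $\lambda^{(t)}\to0$.
\end{theorem}

\begin{proof}
We drop $t$ and mark the next iterate with a prime. Write $\hat\lambda=\lambda/a$ and $\mu=b\hat\lambda+\mu^\perp$. By \eqref{eq:mq} and \eqref{eq:omega},
\begin{equation}\label{eq:split}
\lambda-\mu=(a-b)\hat\lambda-\mu^\perp,\qquad \lambda'-\mu=(1-\omega)(a-b)\hat\lambda-(1-m)\mu^\perp .
\end{equation}
So $D'\le(1-\min\{\omega,m\})D$. Both one-step bounds follow from Theorems~\ref{thm:markov} and~\ref{thm:general}(ii), together with Lemma~\ref{lem:m} below.

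Let $\theta$ be the angle between $\lambda$ and $\mu$. Since $0\le q\le1$ and $m>0$, equation \eqref{eq:mq} shows that $\theta$ stays acute and that
\begin{equation}\label{eq:angle}
\tan\theta'\le\frac{\tan\theta}{1+m\|\mu\|^2/(ab)},\qquad a'\ge\langle\hat\lambda,\lambda'\rangle=a+\omega(b-a).
\end{equation}
Thus $b=\|\mu\|\cos\theta$ never decreases. In any step with $\omega\ge0$, neither does $\min(a,b)$.

For (ii), the iterates are bounded by \eqref{eq:EM}. So \eqref{eq:mpos} and \eqref{eq:angle} give $b_t\to\|\mu\|$, and eventually $b_t\ge1.66$. From then on $\omega>0$, so $\min(a,b)$ does not decrease. Theorem~\ref{thm:general}(i) and \eqref{eq:mpos} then keep $\omega$ and $m$ away from $0$, which gives geometric convergence.

For the iteration count in (i), put $\gamma=\min\{1,\tau\|\mu\|^2\}$ and measure $a$, $b$, $D$ and $\mu$ in units of $\|\mu\|$. In these units $b\le1$ and
\[
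\omega\ge\tfrac1{96}\min\{1,\gamma a\max(a,b)\},\qquad m\ge\tfrac1{20}\min\{1,\gamma ab,b/a\}.
\]
The run has four consecutive phases, some possibly empty.
\begin{enumerate}
\item While $D>2$, we have $a>1$ and $(a-b)^2\ge D^2-1\ge\frac34D^2$. So \eqref{eq:split} gives $D'^2\le(1-\gamma/128)D^2$. After this phase $a\le3$ forever, and hence $\omega,m\ge c\gamma ab$ with $c=1/288$.
\item While $b<0.9$, each step divides $\tan\theta$ by at least $1+c\gamma$, by \eqref{eq:angle}.
\item While $a<\frac12$, each step multiplies $a$ by at least $1+c\gamma/3$, by \eqref{eq:angle}. This phase starts with $a\ge\min(a_0,b_0)$.
\item From then on $\min(a,b)\ge\frac12$, so $D'\le(1-c\gamma/4)D$.
\end{enumerate}
Adding the lengths of the phases gives the count.

The case $b_0<0$ follows by symmetry. If $b=0$, then $m=0$ and $\lambda'=(1-q(a,0))\lambda$. Since $q(a,0)$ is continuous and positive for $a>0$, the iterates tend to $0$.
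\end{proof}

\begin{lemma}\label{lem:m}
Let $a,b>0$. If $P$ is Markov, then $m\ge\frac1{20}\min\{1,\tau ab,b^2+b/a\}$. If $P$ is any symmetric law and $b\ge3$, then $1-m\le e^{-\min(a,b)^2/2}$.
\end{lemma}

\begin{proof}
\emph{Markov labels.} For $r>1$ use Lemma~\ref{lem:size}(ii), and for $r=1$ use continuity. Let $r<1$. In the notation \eqref{eq:AB}, Lemma~\ref{lem:point} gives $m_i\ge r\,\E[xA+yB]\ge r\,\E x^2$. So Lemma~\ref{lem:size}(i) gives $m\ge\frac1{10}\min\{b/a,\tau ab\}$. It now suffices to show $m_i\ge1-e^{-b^2/2}$, since this is at least $\frac13\min\{1,b^2\}$.

Write $1-T(u)=e^{-ru}k(u)$, where $k(u)=e^{(r-1)u}\sech u$. The function $k$ decreases on $[0,\infty)$, and $k(u)+k(-u)\le2$. Hence $k(u)+k(u')\le2$ whenever $u+u'\ge0$. Tilt the law of $(U_i,V_i)$ by $e^{-r(U_i+V_i)}$ and condition on the two moduli. The two signs remain independent. By Lemma~\ref{lem:point}, each is a mixture of the constant $+1$ and a fair coin. In each of the four resulting cases, the mean of $k(U_i+V_i)$ is at most $1$. Therefore
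\[
1-m_i\le\E e^{-rU_i}\;\E e^{-rV_i}.
\]
Lemma~\ref{lem:point} also gives $\E e^{-rY}\le\E\sech(rY)\le1$ for every message $Y$. The last observation in $U_i$ contributes a further factor $e^{-r^2a^2/2}=e^{-b^2/2}$.

\emph{Arbitrary labels.} Let $a\le b$. By \eqref{eq:mpos}, $m\ge m(a,a)=q(a,a)$. At $b=a$ the posterior is exact, and conditioning on $X_i$ alone can only lower the second moment of the posterior mean. So
\[
q(a,a)\ge\E\,T^2(a^2+aG)=\E\,T(a^2+aG)\ge1-e^{-a^2/2},
\]
where the last step uses $1-T(u)\le e^{-u}$, as in \cite[Lemma 2]{DTZ}.

Let $a>b\ge3$. Put $Y_i=Z_i\langle\hat\lambda,X_i\rangle\sim\mathcal N(b,1)$ and $\delta_i=1-Z_i\partial_iF(h)\in[0,2]$. The inequality $M(a,b)\ge b$ says that $\sum_i\E[\delta_iY_i]\le0$. Hence
\[
1-m\le\frac1n\sum_i\E[\delta_i(1-bY_i)]\le\frac{2e^{-b^2/2}}{\sqrt{2\pi}}\int_{-\infty}^{1/b}(1-bu)e^{bu}\,du=\frac{2e}{b\sqrt{2\pi}}\,e^{-b^2/2}\le e^{-b^2/2}.\qedhere
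\]
\end{proof}

\section{An Illustration of the Speed of Convergence}\label{sec:speed}

Take $d=1$, unit variance, $\mu\ge1$ and any symmetric $P$. Start EM anywhere above $\mu$, including at $\lambda^{(0)}\to+\infty$. By monotonicity and \eqref{eq:EM},
\[
0\le\lambda^{(1)}-\mu\le\E|\mu+G|-\mu\le\E|1+G|-1<0.167 .
\]
The iterates stay above $\mu$. By Theorem~\ref{thm:general}(ii), each further step multiplies the error by at most $e^{-1/2}$. So $\lambda^{(7)}-\mu<0.167\,e^{-3}<0.01$, whatever the dependence among the labels. The saving of three steps over \cite{DTZ} comes only from a sharper estimate of the first step.

In $d$ dimensions, a uniformly random start with $a_0$ of order $\SNR$ typically has $b_0$ of order $\SNR/\sqrt d$. For Markov labels, Theorem~\ref{thm:multi}(i) then gives relative error $\epsilon$ after $O(\log(d/\epsilon)/\min\{1,\tau\,\SNR^2\})$ steps.

\begin{remark}[The dependence on memory is optimal]\label{rem:sharp}
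Let $\rho_i\equiv\rho$ and $d\ge2$. By \eqref{eq:mq}, each step multiplies the component of $\lambda$ orthogonal to $\mu$ by exactly $1-q$. At $\lambda=\mu$ we have $r=1$ and the messages are exact posteriors, so $c_Y=T(|Y|)$. The first derivative formula in the proof of Lemma~\ref{lem:size} becomes $v'=\E S^2\le1$. Hence $\E x^2$ and $\E y^2$ are at most $\SNR^2\sum_{j=0}^{n-1}\rho^{2j}\le2\tau\,\SNR^2$, and
\[
q_i=m_i=\E[xA+yB]\le\E x^2+\E y^2\le4\tau\,\SNR^2 .
\]
So the local contraction factor is at least $1-4\tau\,\SNR^2$.
\end{remark}

\section{Failure Below Unit Signal-to-Noise Ratio}

The Markov hypothesis in Theorem~\ref{thm:multi}(i) cannot be dropped, and the threshold $5/3$ in Theorem~\ref{thm:multi}(ii) cannot be lowered below $1$.

\begin{theorem}\label{thm:fail}
Let $0<\SNR<1$. There are $n$, an exchangeable symmetric law $P$, and a nonempty open set of starts from which EM stays bounded away from $\pm\mu$.
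\end{theorem}

\begin{proof}
First let $d=1$ and $\mu=b<1$. Fix $b<\alpha<\alpha'<2b/(1+b^2)$ and a small $\eta>0$. Draw $\vartheta$ uniformly from $\{\pm\eta\}$ with probability $1-1/n$, and uniformly from $\{\pm1\}$ otherwise. Given $\vartheta$, let the labels be i.i.d.\ with mean $\vartheta$.

Up to $O(n^{-1}\log n)$, the quantity $F(xX)/n$ is the maximum over $\vartheta'\in\{\pm\eta,\pm1\}$ of
\[
\frac1n\sum_i\log\big(\cosh(xX_i)+\vartheta'\sinh(xX_i)\big).
\]
Let $\bar X$ have the law of $X_1$ given $\vartheta=\eta$. By symmetry and the law of large numbers in $L^1$, for each $x>0$,
\[
\lim_{n\to\infty}\Phi(x)=\max\Big\{b\eta x,\ \max_\pm\,\E\log\big(\cosh(x\bar X)\pm\eta\sinh(x\bar X)\big)\Big\}.
\]
For $x\in\{\alpha\eta,\alpha'\eta\}$, the second entry is $\frac12(1+b^2)x^2+O(\eta^3)$. This is smaller than $b\eta x$ when $\eta$ is small. Fix such an $\eta$, with $\alpha\eta<b$. By convexity,
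\[
M(\alpha\eta,b)\le\frac{\Phi(\alpha'\eta)-\Phi(\alpha\eta)}{(\alpha'-\alpha)\eta}\ \longrightarrow\ b\eta<\alpha\eta .
\]
For large $n$, the nondecreasing map $M(\cdot,b)$ therefore sends $[0,\alpha\eta]$ into $[0,\alpha\eta)$.

In higher dimensions, use the same $P$ with $b=\|\mu\|$. By continuity and compactness, there is $\theta_0>0$ such that $\|\lambda\|\le\alpha\eta$ and $\theta\le\theta_0$ imply $\|M(\lambda,\mu)\|<\alpha\eta$. The angle never increases, by \eqref{eq:angle}. So this set of starts is invariant, and it has nonempty interior.
\end{proof}

\end{document}
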